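\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{EF1 for Tiered Valuations with a Sparse Conflict Graph\\ and Any Number of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of $m$ indivisible goods to $n$ agents, when goods that are adjacent in a conflict graph of maximum degree $\Delta<n$ must go to different agents. For additive valuations with common tiers of size $n$, Markakis and Samaris showed that a complete EF1 allocation exists if $m\le n\lfloor n/\Delta\rfloor+n-\Delta$. Haviv's work removes the bound on $m$ when $n\ge 3\Delta-1$. For the same valuations, we show that on sparse graphs little more than $\Delta$ agents are needed. If every subgraph has average degree at most $2d$, where $1\le d\le\Delta$, then a complete EF1 allocation exists for every $m$ as soon as
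\[
n\ \ge\ \Delta+C\,d\log^5(2\Delta/d),
\]
where $C$ is a large absolute constant. A randomized algorithm finds it in expected polynomial time. Since $\Delta+d/2$ agents can be necessary, the first term is exact and the second is optimal up to a factor $O(\log^5(2\Delta/d))$. In particular, $(1+o(1))\Delta$ agents suffice when $d=o(\Delta)$, and $\Delta+O(\log^5 (2\Delta))$ agents suffice for planar graphs. The same upper bounds hold for the strong chromatic number.
\end{abstract}

\section{Introduction}

The fair division of indivisible items is by now a well-developed area, and we refer to \cite{survey} for an overview. Since envy cannot always be avoided, much of this literature works with \textit{envy-freeness up to one good} (EF1) \cite{Budish}. This criterion lets an agent prefer another bundle to her own, as long as the preference disappears once a single item is dropped from that bundle. When all bundles are allowed, EF1 allocations always exist and are easy to find \cite{Lipton}.

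We are interested in the setting where some pairs of items are incompatible. These pairs are the edges of a \textit{conflict graph} $G$, every bundle has to be an independent set, and all $m$ items have to be allocated. Existence then depends on how the number of agents $n$ compares with the maximum degree $\Delta$. Hummel and Hetland \cite{HH} showed that for every graph with $\Delta\ge n$ there are identical additive valuations that admit no EF1 allocation.

Markakis and Samaris \cite{MS} investigated the range $\Delta<n$. Their first main result concerns \textit{tiered} valuations, where the agents agree on the set of the $n$ best items, on the set of the next $n$ items, and so on. This class contains all identical and all ordered valuations. By computing one matching per tier, they obtain an EF1 allocation whenever
\begin{equation}\label{eq:MS}
m\le n\lfloor n/\Delta\rfloor+n-\Delta ,
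\end{equation}
and they show that this bound cannot be raised when $\Delta>2n/3$. Later, Haviv \cite{Haviv} related fairness under common preferences to the strong chromatic number. His approach also applies to tiered valuations, and it allows any number of items when $n\ge3\Delta-1$.

Between these two results lies a wide range of degrees where the guarantee is weak. For $\Delta>n/2$, condition \eqref{eq:MS} permits fewer than two items per agent, and for $\Delta>2n/3$ no analysis based on $\Delta$ alone can permit more. For this reason, it was asked in \cite{MS} whether stronger guarantees follow from combining $\Delta$ with other parameters, such as the average degree.

\subsection{Our contribution}

We answer this question for tiered valuations. Say that $G$ has \textit{density at most $d$} if every set $S$ of items spans at most $d|S|$ edges, i.e., if every subgraph has average degree at most $2d$. Forests have density at most $1$, planar graphs at most $3$, and $d$-degenerate graphs at most $d$. Our main result (Theorem~\ref{thm:main}) is that for tiered valuations and $1\le d\le\Delta$, the condition
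\[
n\ge\Delta+C\,d\log^5(2\Delta/d)
\]
guarantees a complete EF1 allocation, with no restriction on $m$. The allocation can be computed in expected polynomial time. Hence, on all graphs with $d=o(\Delta)$, the necessary condition $\Delta<n$ is asymptotically sufficient. For a planar graph, for example, the degree may be as large as $n-O(\log^5 n)$. On the other hand, the counterexample of \cite{MS} shows that the additive term has to be at least $d/2$.

In Section~\ref{sec:sparse} we prove the result with $\log n$ in place of $\log(2\Delta/d)$. As in \cite{MS}, each tier is allocated by a perfect matching. The difficulty is that a matching may create a Hall violator in a tier that is treated much later. We prevent this by offering each item to a random set of agents in advance. Most conflicts are settled by the offers alone. The others involve an item with many neighbors in a single tier, and they are settled by the matchings, for which we order the tiers according to the graph. The hardest case is an item that conflicts with almost a whole tier. Its owner must receive one of the few remaining items of that tier, which may in turn conflict with almost all of another tier, and so on. We control these chains by a system of weights obtained from a random walk.

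In Section~\ref{sec:main} we deduce the main theorem by repeatedly halving the instance. We also discuss its tightness and its consequences for strong colorings.

Our theorem complements those of \cite{MS,Haviv} and does not contain them. The constant $C$ is large and we have not optimized it, so nothing is gained for small $n$ or when $d$ is comparable to $\Delta$. We make no claim about additive valuations that are not tiered.

\subsection{Further related work}

The conflict graph model is due to Chiarelli et al.\ \cite{Chiarelli}. Besides the results above, Markakis and Samaris \cite{MS} obtain EF1 for general additive valuations when $m\le2n$ and $\Delta\le2n/3$. Barman and Viswanathan \cite{BV} give exact and approximate guarantees for identical valuations. Equbal et al.\ \cite{Equbal} study maximal allocations, and their treatment of paths inspired Haviv's reduction to strong coloring. Haviv \cite{Haviv} also gives a deterministic polynomial time algorithm for $n\ge(3+\varepsilon)\Delta$.

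Alon \cite{Alon} proved that the strong chromatic number is $O(\Delta)$, and the halving step of Section~\ref{sec:main} is his idea. Haxell improved the bound to $3\Delta-1$ \cite{Haxell04} and then to $(11/4+o(1))\Delta$ \cite{Haxell08}. The conjectured bound is $2\Delta$ \cite{ABZ}. Parts of size $(1+o(1))\Delta$ have been considered under a different kind of sparsity, where each vertex has $o(\Delta)$ neighbors in every part. In that case there is an independent transversal \cite{LS}, and there are disjoint ones covering almost all vertices \cite{GS}. In our setting an item may be adjacent to nearly a whole tier, and every item has to be covered. Equitable colorings of degenerate graphs, which involve no tiers, were studied in \cite{KNP}. Finally, restricting each vertex to a random list of colors is the idea behind palette sparsification \cite{ACK}.

\section{Preliminaries}\label{sec:prelim}

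An instance $(N,M,V,G)$ consists of a set $N$ of $n$ agents, a set $M$ of $m$ items, a collection $V=(v_i)_{i\in N}$ of nonnegative additive valuations, and a conflict graph $G=(M,E)$. An allocation $A=(A_1,\dots,A_n)$ consists of disjoint bundles. It is \textit{complete} if the bundles cover $M$, and \textit{feasible} if each of them is independent in $G$. We write $\log$ for the logarithm in base $2$.

\begin{definition}
An allocation $A$ is EF1 if for all agents $i,j$ with $A_j\ne\emptyset$, there is an item $g\in A_j$ such that $v_i(A_i)\ge v_i(A_j\setminus\{g\})$.
\end{definition}

\begin{definition}[\cite{MS}]
The valuations have tiers of size $n$ if $M$ can be partitioned into $M_1,\dots,M_k$, with $|M_1|=\dots=|M_{k-1}|=n\ge|M_k|$, so that each agent values every item of $M_j$ at least as much as every item of $M_{j+1}$, for all $j<k$.
\end{definition}

We regard the tiers as part of the input. An allocation is \textit{balanced} if no bundle has two items of the same tier. The valuations enter our arguments only through the following fact.

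\begin{proposition}[\cite{MS}]\label{prop:balanced}
For valuations with tiers of size $n$, every complete balanced allocation is EF1.
\end{proposition}

We will construct balanced allocations for an arbitrary partition of $M$ into sets of at most $n$ items, which we still call tiers. We may assume that every tier has exactly $n$ items, by adding isolated items that are discarded at the end. We may also delete the edges inside a tier, since a balanced allocation respects them automatically.

\subsection{Tools from matching theory and probability}

We use Hall's theorem in the following form.

\begin{theorem}[\cite{Hall}]\label{thm:hall}
If a bipartite graph with $n'$ vertices on each side has no perfect matching, then there are nonempty sets $I$ and $S$, one on each side, with $|I|+|S|=n'+1$ and no edge between them.
\end{theorem}

The next proposition is a well-known consequence. Its proof, and that of Proposition~\ref{prop:balanced}, are recalled in the Appendix.

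\begin{proposition}[\cite{Hakimi}]\label{prop:orient}
If $G$ has density at most $d$, for an integer $d$, then its edges can be oriented in polynomial time so that every out-degree is at most $d$.
\end{proposition}

We need three standard tail bounds. If $X$ is a sum of independent random variables with values in $[0,w]$ and $\mu=\mathbb E[X]$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\ge a]\le2^{-a/w}\ \text{ for } a\ge6\mu,
\qquad\qquad
\Pr[X\le\mu/2]\le e^{-\mu/(8w)} .
\end{equation}
If $X$ is a sum of independent hypergeometric variables whose sample sizes add up to at most $n$, then by Hoeffding's results \cite{Hoeffding}, for every $a\ge0$,
\begin{equation}\label{eq:hoeffding}
\Pr\big[X\ge\mathbb E[X]+a\big]\le e^{-2a^2/n}.
\end{equation}
Our last tool is the algorithmic Lov\'asz Local Lemma.

\begin{theorem}[Moser and Tardos \cite{MT}]\label{thm:MT}
Consider finitely many independent random variables and $k$ events, each determined by a subset of the variables, called its scope. Suppose that every event has probability at most $p$, that its scope meets the scopes of at most $D$ other events, where $D\ge1$, and that $ep(D+1)\le1$. Draw all variables and, while some event holds, choose any such event and redraw its scope. The expected number of redrawing steps is at most $k$.
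\end{theorem}

\section{Tiered Matching on Sparse Graphs}\label{sec:sparse}

This section is devoted to the following theorem, which is the main technical step.

\begin{theorem}\label{thm:base}
There is an absolute constant $C_0$ with the following property. Let $G$ have maximum degree at most $\Delta$ and a given orientation with out-degrees at most $d$, where $d\ge1$ is an integer. If $n\ge2$ and $n\ge\Delta+C_0\,d\log^5n$, then for every partition of $M$ into tiers of $n$ items, Algorithm~\ref{alg} returns a complete, feasible and balanced allocation in expected polynomial time.
\end{theorem}

Throughout the section we use the parameters
\[
\lambda=\lceil20\log n\rceil,\qquad t=20d\lambda,\qquad \rho=800d\lambda^2,\qquad q=2\cdot10^5d\lambda^3,\qquad s=128\lambda^2q .
\]
We choose $C_0$ so that the hypothesis gives $n-\Delta\ge s$. Note that $n\ge s$, $\lambda\ge20$ and $2^{-\lambda}\le n^{-20}$.

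\subsection{Preparing for Algorithm~\ref{alg}: heavy items and weights}

If an edge is oriented from $g$ to $y$, we call $y$ a \textit{parent} of $g$, and $g$ a \textit{child} of $y$. Thus an item has at most $d$ parents and at most $n-s$ children.

\begin{definition}
An item $x$ is heavy for a tier $T$ if it has more than $n/(20\lambda)$ children in $T$. The set of these items is denoted by $H(T)$. An arc from $g\in T$ to $y$ is heavy if $y\in H(T)$, and light otherwise.
\end{definition}

At most $dn$ arcs leave a tier, so $|H(T)|\le t$. Also, an item is heavy for fewer than $20\lambda$ tiers. We would like to allocate $H(T)$ before $T$. This can be arranged if a few items of each tier are allocated at the very beginning.

\begin{lemma}\label{lem:order}
One can find in polynomial time an order of the tiers and sets $Q(T)\subseteq T$ with $|Q(T)|\le t$, such that for every tier $T$, each item of $H(T)$ lies in an earlier tier or in one of the sets $Q(\cdot)$.
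\end{lemma}

\begin{proof}
We fill the positions from last to first. Let $\mathcal U$ be the set of tiers not yet placed, and let $H(\mathcal U)=\bigcup_{T\in\mathcal U}H(T)$. Since $|H(\mathcal U)|\le t|\mathcal U|$, some $T'\in\mathcal U$ contains at most $t$ items of $H(\mathcal U)$. Let $Q(T')$ consist of these items, and put $T'$ in the last free position. Now suppose that $x\in H(T)\cap T'$ and that $T'$ does not precede $T$. Then $T$ belonged to $\mathcal U$ when $T'$ was placed, and so $x\in Q(T')$.
\end{proof}

Let $B(T)=H(T)\cup Q(T)$. Two distinct items are \textit{rivals} if they belong to a common set $B(T)$. Every item lies in at most $20\lambda$ of these sets, so it has at most $20\lambda\cdot2t=\rho$ rivals.

We say that $x$ \textit{dominates} $T$ if it has more than $n/2$ children in $T$. An item dominates at most one tier, and a tier is dominated by at most $2d$ items. If $x$ dominates $T$, we call $x$ \textit{dominant} and denote by $R_x$ the set of items of $T$ that are not children of $x$. Let $\ell(y)$ be the number of light arcs entering an item $y$. A dominant item $x$ has at least $n-|R_x|+\ell(x)$ children, and therefore
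\begin{equation}\label{eq:room}
|R_x|\ge s+\ell(x).
\end{equation}

The owner of a dominant item $x$ must receive an item of $R_x$. Hence $x$ has an indirect conflict with any item that is a parent of most of $R_x$, and such indirect conflicts can propagate through many tiers. The next lemma accounts for them by fractional weights. Put $\theta=1+1/\lambda$ and $\tau=1/(8\lambda^2)$.

\begin{lemma}\label{lem:weights}
One can compute in polynomial time a nonnegative $M\times M$ matrix $W$ such that:
\begin{itemize}
\item[(i)] $W(g,y)\ge1$ for every light arc from $g$ to $y$, and $W(g,g)=0$ for every $g$.
\item[(ii)] Every row has sum at most $7d\lambda$ and at most $49d\lambda^3$ nonzero entries.
\item[(iii)] Every column has at most $2n$ nonzero entries, and $\sum_{g\in T}W(g,y)\le n/(15\lambda)$ for every tier $T$ and item $y$.
\item[(iv)] For every dominant $x$ and every $y$, the average $\overline W(x,y)=\frac1{|R_x|}\sum_{g\in R_x}W(g,y)$ is at most $\max\{W(x,y)/\theta,\ \tau\}$.
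\end{itemize}
\end{lemma}

\begin{proof}
Let $L(g,y)=1$ if there is a light arc from $g$ to $y$. Let $P(x,g)=1/|R_x|$ if $x$ is dominant and $g\in R_x$. All other entries of $L$ and $P$ are zero. The rows of $P$ have sum at most $1$. By \eqref{eq:room}, its columns have sum at most $\gamma=2d/s$, and $8\gamma<\tau$.

For $j\ge1$ let $Z_j=(\theta P)^jL$. Each row of $Z_j$ has sum at most $\theta^jd$, and its column $y$ has sum at most $(2\gamma)^j\ell(y)$. Hence $Z=\sum_{j\ge1}Z_j$ converges, and
\begin{equation}\label{eq:Z}
Z=\theta P(L+Z),\qquad\qquad \sum_gZ(g,y)\le4\gamma\,\ell(y)\le\tau n/2 .
\end{equation}
The columns of $\theta P$ have sum less than $1$, so $Z$ is the unique solution of the linear system in \eqref{eq:Z} and can be computed in polynomial time. Let $Z'$ be obtained from $Z$ by setting all entries smaller than $\tau$ to zero. We define $W=L+Z'$.

(i) The first claim is immediate. If $x$ is not dominant, row $x$ of $Z$ is zero. If $x$ is dominant, then $L(g,x)=0$ for all $g\in R_x$, and \eqref{eq:room} and \eqref{eq:Z} give
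\[
Z(x,x)=\frac{\theta}{|R_x|}\sum_{g\in R_x}Z(g,x)\le\frac{8\gamma\,\ell(x)}{|R_x|}\le8\gamma<\tau .
\]
In both cases $W(x,x)=0$.

(ii) Every entry of $\sum_{j>\lambda}Z_j$ is at most $2^{-\lambda}n\le\tau/2$. Therefore $Z'\le2\sum_{j\le\lambda}Z_j$ entrywise. Since $\theta^\lambda<3$, each row of $Z'$ has sum at most $6d\lambda$, and hence at most $6d\lambda/\tau=48d\lambda^3$ nonzero entries. The matrix $L$ adds at most $d$ to both quantities.

(iii) By \eqref{eq:Z}, a column of $Z'$ has at most $n/2$ nonzero entries, and its sum is at most $\tau n/2\le n/(60\lambda)$. A column of $L$ has at most $n$ ones, of which at most $n/(20\lambda)$ lie in any one tier.

(iv) Since $W\le L+Z$, we have $\overline W(x,y)=(PW)(x,y)\le Z(x,y)/\theta$. Moreover, either $Z(x,y)<\tau$ or $Z(x,y)=Z'(x,y)\le W(x,y)$.
\end{proof}

\subsection{EF1 via Tiered Matching with Offers}

Let $W^+(g,y)=W(g,y)+1$ if $g$ and $y$ are rivals, and $W^+(g,y)=W(g,y)$ otherwise. Let $\Gamma(g)=\{y: W^+(g,y)>0\}$. By Lemma~\ref{lem:weights},
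\begin{equation}\label{eq:gamma}
g\notin\Gamma(g),\qquad |\Gamma(g)|\le49d\lambda^3+\rho\le\frac q{200},\qquad \sum_yW^+(g,y)\le7d\lambda+\rho\le\frac q{24\lambda}.
\end{equation}
Every agent \textit{marks} every item with probability $1/q$, and all these choices are independent.

\begin{definition}
The load of an item $g$ for agent $i$ is the sum of $W^+(g,y)$ over the items $y$ marked by $i$. The item is free for $i$ if its load is less than $1$. It is offered to $i$ if it is free for $i$ and marked by $i$.
\end{definition}

Observe that two rivals are never offered to the same agent, and neither are the two ends of a light arc.

\medskip
\noindent{\bf Offer graph.} Given a partial allocation $A$ and a tier $T$, the bipartite graph $F(A,T)$ has on one side the items of $T\setminus Q(T)$, and on the other side the agents who hold no item of $Q(T)$. Agent $i$ is adjacent to $g$ if $g$ is offered to $i$ and $A_i\cap H(T)$ contains no parent of $g$. This graph takes the place of the feasibility graph of \cite{MS}.

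\medskip
The \textit{scope} of $T$ is the union of the sets $\{g\}\cup\Gamma(g)$ over all $g\in T\cup H(T)$. The marks on the scope determine the offers of all items of $T\cup H(T)$. In Algorithm~\ref{alg}, the instruction Restart($T$) redraws the marks of all agents on the scope of $T$ and returns to line~\ref{line:start}.

\begin{algorithm}[!ht]
\caption{Tiered Matching with Offers}\label{alg}
\begin{algorithmic}[1]
\Require The agents $N$, the tiers, and the oriented graph $G$
\State Compute the order and the sets $Q(T)$ of Lemma~\ref{lem:order}, and the matrix $W$ of Lemma~\ref{lem:weights}.
\State Draw all marks.
\State Start from empty bundles $A_1,\dots,A_n$. \label{line:start}
\For{every tier $T$}
  \If{some item of $Q(T)$ is offered to no agent} Restart($T$) \label{line:fail1}
  \EndIf
  \State Give each item of $Q(T)$ to an agent to whom it is offered.
\EndFor
\For{every tier $T$, in the order of Lemma~\ref{lem:order}}
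  \If{$F(A,T)$ has no perfect matching} Restart($T$) \label{line:fail2}
  \EndIf
  \State Allocate $T\setminus Q(T)$ along a perfect matching of $F(A,T)$.
\EndFor
\State \textbf{return} $A$
\end{algorithmic}
\end{algorithm}

Items go only to agents to whom they are offered. By Lemma~\ref{lem:order}, all of $B(T)$ has been allocated when $F(A,T)$ is built, and its items have distinct owners because they are rivals. In particular, the two sides of $F(A,T)$ have the same size.

\begin{lemma}\label{lem:correct}
If Algorithm~\ref{alg} terminates, its output is complete, feasible and balanced.
\end{lemma}

\begin{proof}
The items of each tier go to $n$ distinct agents, so the output is complete and balanced. Consider an arc from $g\in T$ to $y$. If it is light, its ends are not offered to the same agent. Suppose that it is heavy, so that $y\in H(T)$. If $g\in Q(T)$, then $g$ and $y$ are rivals. Otherwise $y$ is allocated before $g$, and its owner is not adjacent to $g$ in $F(A,T)$. In every case $g$ and $y$ have different owners.
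\end{proof}

\subsection{The offers made to a single agent}

In this subsection we fix an agent, and the words marked, free and offered refer to her. The second part of the next lemma is the purpose of the weights. It says that if she can be offered a dominant item, then she almost surely has many options left in the tier that it dominates.

\begin{lemma}\label{lem:free}
For every tier $T$ and every dominant item $x$, each of the following events has probability at most $2^{-\lambda}$.
\begin{itemize}
\item[(i)] At least $n/10$ items of $T$ are not free.
\item[(ii)] The item $x$ is free, but fewer than $32\lambda q$ items of $R_x$ are free.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi_y$ indicate that $y$ is marked. In any set of items, the number of those that are not free is at most the total load of the set.

(i) The total load of $T$ is $\sum_yw_y\xi_y$, where
\[
w_y=\sum_{g\in T}W^+(g,y)\le\frac n{15\lambda}+\rho\le\frac n{10\lambda}.
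\]
By \eqref{eq:gamma}, its mean is at most $n/(24\lambda)\le n/60$. Now apply \eqref{eq:chernoff} with $a=n/10$.

(ii) This time, let $w_y$ be $\min\{\overline W(x,y),\tau\}$ plus the fraction of the items of $R_x$ that are rivals of $y$, and let $X=\sum_yw_y\xi_y$. By Lemma~\ref{lem:weights}(iv), the average load on $R_x$ is at most
\[
\frac1\theta\sum_yW(x,y)\,\xi_y+X .
\]
If $x$ is free, the first term is less than $1/\theta\le1-1/(2\lambda)$. Next, $w_y\le\tau+\rho/s\le2\tau$. Also, $\sum_yw_y$ is at most the average row sum of $W^+$ over $R_x$, so $\mathbb E[X]\le1/(24\lambda)$ by \eqref{eq:gamma}. Thus \eqref{eq:chernoff} gives $\Pr[X\ge1/(4\lambda)]\le2^{-\lambda}$. If $x$ is free and $X<1/(4\lambda)$, the average load is below $1-1/(4\lambda)$. In that case at least $|R_x|/(4\lambda)\ge s/(4\lambda)=32\lambda q$ items of $R_x$ are free.
\end{proof}

The same marks decide which items are free and which of the free items are offered. The following lemma deals with this dependence.

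\begin{lemma}\label{lem:offer}
For every fixed set $U$ of items, the probability that $U$ contains at least $2\lambda q$ free items but no offered item is at most $2^{-\lambda}$.
\end{lemma}

\begin{proof}
We reveal whether items are marked in at most $\lambda$ phases. A \textit{candidate} is an unrevealed item of $U$ whose load from the marks revealed so far is less than $1$. A phase starts only if there are at least $q$ candidates. We then choose $q$ of them and reveal them one by one, stopping if we meet a marked item $g$. In that case we also reveal all unrevealed items of $\Gamma(g)$. The phase \textit{succeeds} if such a $g$ is found and none of these further items is marked. Since $g\notin\Gamma(g)$, the item $g$ is then offered.

Whatever was revealed earlier, a phase that starts succeeds with probability at least $(1-1/e)(1-1/200)>1/2$, by \eqref{eq:gamma}. So the probability that $\lambda$ phases start and all fail is at most $2^{-\lambda}$. A phase reveals at most $2q$ items, and every unrevealed free item of $U$ is a candidate. Hence, if $U$ has at least $2\lambda q$ free items and no offered item, all $\lambda$ phases start and fail.
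\end{proof}

\subsection{Hall violators and the proof of Theorem~\ref{thm:base}}

We now describe the failures of Algorithm~\ref{alg} in terms of the marks alone, regardless of the matchings chosen earlier. Fix a tier $T$, write $T^\circ=T\setminus Q(T)$, and let $S\subseteq T^\circ$. Since no edge lies inside a tier, $S$ is disjoint from $B(T)$. An agent \textit{reaches} $S$ if she is offered an item of $S$ and marks no item of $B(T)$. She is \textit{shut out} of $S$ if one of the following holds:
\begin{itemize}
\item[(a)] She is offered no item of $S$.
\item[(b)] $|T\setminus S|\le3t$, and she is offered some $x\in H(T)$ such that all items of $S$ offered to her are children of $x$.
\end{itemize}
We call the tier $T$ \textit{bad} in each of the following cases.
\begin{itemize}
\item[B1:] Some item of $Q(T)$ is offered to no agent.
\item[B2:] For some integer $1\le b\le n/2$ and some $S\subseteq T^\circ$ with $|T^\circ\setminus S|=b-1$, at least $b/2$ agents are shut out of $S$.
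\item[B3:] Some nonempty $S\subseteq T^\circ$ with $|S|\le(n+1)/2$ is reached by fewer than $|S|$ agents.
\end{itemize}
Whether $T$ is bad depends only on the marks on its scope.

\begin{lemma}\label{lem:bad}
Whenever Algorithm~\ref{alg} calls Restart($T$), the tier $T$ is bad.
\end{lemma}

\begin{proof}
A call in line~\ref{line:fail1} is Case B1. For a call in line~\ref{line:fail2}, Theorem~\ref{thm:hall} gives a nonempty set $I$ of agents and a nonempty $S\subseteq T^\circ$ with $|I|+|S|=|T^\circ|+1$ and no edge of $F(A,T)$ between them. Let $b=|I|$, so that $|T^\circ\setminus S|=b-1$.

Suppose first that $b\le n/2$. An agent of $I$ who holds no item of $H(T)$ satisfies (a). If $b>2t$, there are at least $b-t\ge b/2$ such agents. If $b\le2t$, then $|T\setminus S|\le3t$. Every other agent of $I$ holds exactly one item $x\in H(T)$, and she satisfies (b) with this $x$. Either way, Case B2 holds.

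Suppose now that $b>n/2$, so that $|S|\le(n+1)/2$. An agent who reaches $S$ holds no item of $B(T)$. She is therefore a vertex of $F(A,T)$ with a neighbor in $S$, and she lies outside $I$. There are at most $|T^\circ|-b=|S|-1$ such agents, so Case B3 holds.
\end{proof}

\begin{lemma}\label{lem:prob}
Every tier is bad with probability at most $5n^{-7}$.
\end{lemma}

\begin{proof}
Recall that the marks of different agents are independent.

\medskip
\noindent{\bf Case B1.} By \eqref{eq:gamma}, a given item is offered to a given agent with probability at least $1/(2q)$. So this case has probability at most $te^{-n/(2q)}\le n^{-7}$.

\medskip
\noindent{\bf Case B2.} Fix $b$, $S$ and an agent. Since $n/3-n/10\ge2\lambda q$, Lemmas~\ref{lem:free}(i) and~\ref{lem:offer} show that a fixed subset of $T$ with at least $n/3$ items contains no offered item with probability at most $2\cdot2^{-\lambda}$. As $|S|\ge n/2-t\ge n/3$, this bounds the probability of (a).

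For (b), assume that $|T\setminus S|\le3t$ and fix $x\in H(T)$. Let $U$ be the set of items of $S$ that are not children of $x$. We claim that the probability that $x$ is offered and no item of $U$ is offered is at most $2\cdot2^{-\lambda}$. If $x$ does not dominate $T$, this follows from $|U|\ge n/2-3t\ge n/3$. If $x$ dominates $T$, then $U$ contains all but at most $3t$ items of $R_x$. Since $32\lambda q-3t\ge2\lambda q$, the claim follows from Lemmas~\ref{lem:free}(ii) and~\ref{lem:offer}.

Altogether, the agent is shut out of $S$ with probability at most $2(t+1)2^{-\lambda}\le n^{-18}$. There are at most $n^b$ choices for $S$, and at most $n^b$ choices for a set of $\lceil b/2\rceil$ agents. So this case has probability at most $\sum_{b\ge1}n^{2b}n^{-9b}\le2n^{-7}$.

\medskip
\noindent{\bf Case B3.} Fix $S$ and let $a=|S|$. Suppose first that $a\le4\lambda q$. Choose $S_0\subseteq S$ with $|S_0|=\min\{a,q\}\ge a/(4\lambda)$. For a fixed agent and $g\in S_0$, consider the event that $g$ is her only marked item in $S_0\cup\Gamma(g)\cup B(T)$. These events are disjoint, and each implies that she reaches $S$. Each has probability at least $\frac1q(1-\frac1q)^{1.1q}\ge\frac1{4q}$. The expected number of agents who reach $S$ is therefore at least $na/(16\lambda q)\ge8\lambda a$. By \eqref{eq:chernoff}, fewer than $a$ agents do so with probability at most $e^{-\lambda a}\le n^{-20a}$. All such sets together contribute at most $\sum_{a\ge1}n^{-19a}\le n^{-7}$.

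Suppose now that $a>4\lambda q$. By \eqref{eq:gamma}, an item fails to be free for a fixed agent with probability at most $1/200$. By Markov's inequality, with probability at least $99/100$ at least half of $S$ is free for her. By Lemma~\ref{lem:offer}, she fails to reach $S$ with probability at most
\[
\frac1{100}+2^{-\lambda}+\frac{2t}q\le\frac1{50}.
\]
If fewer than $a$ agents reach $S$, then at least $n/2$ agents fail to reach it. Taking a union bound over $S$ and over the set of these agents, we get a contribution of at most $4^n50^{-n/2}\le(4/7)^n\le n^{-7}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
The scope of a tier has at most $(n+t)(1+q/200)\le n^2$ items. By Lemma~\ref{lem:weights}(iii), a given item belongs to $\{g\}\cup\Gamma(g)$ for at most $1+2n+\rho\le3n$ items $g$, and each $g$ belongs to $T\cup H(T)$ for at most $20\lambda$ tiers. So an item lies in at most $60\lambda n\le n^2$ scopes, and a scope meets at most $n^4$ others.

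We have $5en^{-7}(n^4+1)\le1$. By Lemma~\ref{lem:prob}, Theorem~\ref{thm:MT} applies to the events ``$T$ is bad''. By Lemma~\ref{lem:bad}, every restart redraws the scope of an event that currently holds. Hence the expected number of restarts is at most the number of tiers. The work between two restarts takes polynomial time, and Lemma~\ref{lem:correct} completes the proof.
\end{proof}

\section{The Main Theorem}\label{sec:main}

Theorem~\ref{thm:base} cannot be applied once $d$ exceeds $n/\log^5n$. We now replace $\log n$ by a quantity that depends only on the ratio $\Delta/d$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1\le d\le\Delta$ be integers, let $G$ have maximum degree at most $\Delta$ and density at most $d$, and let
\[
n\ge\Delta+C\,d\log^5(2\Delta/d).
\]
Then for every partition of $M$ into tiers of at most $n$ items, a complete, feasible and balanced allocation exists and can be computed in expected polynomial time. In particular, if the valuations have tiers of size $n$, a complete feasible EF1 allocation can be computed in expected polynomial time, for any number of items.
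\end{theorem}

\subsection{Reducing the number of agents}

Following Alon \cite{Alon}, we split an instance into two instances with half as many agents each. For an oriented graph with tiers of $n$ items, we call the maximum degree divided by $n$ the \textit{degree ratio}, and the maximum out-degree divided by $n$ the \textit{out-degree ratio}.

\begin{lemma}\label{lem:halve}
Suppose that $n\ge100$ and that the degree ratio is at most $1$. In expected polynomial time we can split $M$ into two sets, containing $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$ items of every tier respectively, so that in each of the two induced instances both ratios increase by at most $6n^{-1/3}$.
\end{lemma}

\begin{proof}
Split every tier uniformly at random into parts of sizes $n_1$ and $n_2$, independently of the other tiers. Let $U$ be the set of neighbors or the set of parents of an item $g$. Since $|U|\le n$, inequality \eqref{eq:hoeffding} shows that side $j$ receives more than $|U|n_j/n+2\sqrt{n\ln n}$ items of $U$ with probability at most $n^{-8}$. Associate with $g$ the union of these four events. It depends on at most $n$ tiers, and each tier affects the events of at most $n^2$ items. As $4en^{-8}(n^3+1)\le1$, Theorem~\ref{thm:MT} yields a split that avoids all of them. Finally, $2\sqrt{n\ln n}\le2n^{2/3}\le6n^{-1/3}n_j$ for $n\ge100$.
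\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Pad the tiers to $n$ items and orient $G$ by Proposition~\ref{prop:orient}. Let $u=\Delta/d$ and $r=n/d$, so that $r\ge u+C\log^5(2u)\ge C$. Put $C_1=40+41\cdot4^5C_0$. If $C$ is large enough, then
\begin{equation}\label{eq:r}
r-u\ge C_1\log^5r .
\end{equation}
Indeed, for $r\le2u$ this only requires $C\ge C_1$. For $r>2u$ we have $r-u>r/2$, which exceeds $C_1\log^5r$ for all sufficiently large $r$.

We apply Lemma~\ref{lem:halve} recursively to every instance with at least $2r^3$ agents, and divide its agents into two groups of the corresponding sizes. Along a branch of the recursion, each step multiplies the number of agents by at most $2/3$. So the total increase of either ratio is at most
\[
6(2r^3)^{-1/3}\sum_{j\ge0}(2/3)^{j/3}\le\frac{40}r .
\]
The degree ratio thus stays at most $(u+40)/r\le1$, and the lemma is applicable at every step.

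We end with at most $n$ instances. Consider one of them, with $n'$ agents, maximum degree $\Delta'$ and maximum out-degree $d'$. Then $2\le n'<2r^3\le r^4$, $\Delta'\le(u+40)n'/r$ and $d'\le41n'/r$. By \eqref{eq:r},
\[
n'-\Delta'\ \ge\ \frac{n'}r\,(r-u-40)\ \ge\ C_0\cdot\frac{41n'}r\cdot(4\log r)^5\ \ge\ C_0\,d'\log^5n' .
\]
If $d'=0$, the instance has no conflicts and any complete balanced allocation is feasible. Otherwise we apply Theorem~\ref{thm:base}. The instances partition both the agents and the items, so the union of their allocations is complete, feasible and balanced. For valuations with tiers of size $n$, it is EF1 by Proposition~\ref{prop:balanced}.
\end{proof}

\noindent{\bf Tightness.} The known counterexamples show that neither $\Delta$ nor the linear dependence on $d$ can be lowered in Theorem~\ref{thm:main}. We restate them in terms of density.

\begin{proposition}[from \cite{HH,MS}]\label{prop:tight}
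For all integers $1\le d\le\Delta$ and $1\le n<\Delta+d/2$, there is an instance with identical additive valuations, maximum degree $\Delta$ and density at most $d$, that has no complete feasible EF1 allocation.
\end{proposition}

\begin{proof}
If $n\le\Delta$, take a star with $\Delta$ leaves of value $1$ and a center of value $0$. In a complete feasible allocation, the owner of the center has value $0$ and another agent holds two leaves.

If $n>\Delta$, let $b=2(n-\Delta)+1$, so that $b\le d\le\Delta$. As in \cite{MS}, take $K_{\Delta,b}$ with $\Delta$ large items of value $\sqrt2$ on one side and $b$ small items of value $1$ on the other. Its density is at most $b$. If the large items go to $\Delta$ different agents, some other agent holds three small items, and EF1 fails since $2>\sqrt2$. Otherwise some agent holds two large items. At least $n-\Delta+1$ agents then hold no large item, and one of them holds at most one small item. Now EF1 fails since $\sqrt2>1$.
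\end{proof}

\subsection{Further consequences of Theorem~\ref{thm:main}}

A planar graph has density at most $\min\{3,\Delta\}$, and $z\log^5(2/z)$ tends to $0$ as $z\to0$. This gives the following corollary. By \cite{HH}, the threshold in both parts is asymptotically optimal for every single graph that is covered.

\begin{corollary}
Let the valuations have tiers of size $n$, and let $G$ have maximum degree $\Delta\ge1$. For any number of items, a complete feasible EF1 allocation exists and can be computed in expected polynomial time in each of the following cases.
\begin{itemize}
\item[(i)] $G$ is planar and $n\ge\Delta+3C\log^5(2\Delta)$.
\item[(ii)] $n\ge(1+\varepsilon)\Delta$ and $G$ has density at most $d$ for an integer $d\le\beta\Delta$. Here $\varepsilon>0$ is arbitrary and $\beta>0$ is a constant that depends only on $\varepsilon$.
\end{itemize}
\end{corollary}

A graph is \textit{strongly $n$-colorable} if, after adding fewer than $n$ isolated vertices to make its order divisible by $n$, every partition into sets of size $n$ admits a proper $n$-coloring in which each set receives all colors. The least such $n$ is the strong chromatic number $\chi_s(G)$. These colorings are exactly the complete, feasible and balanced allocations.

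\begin{corollary}
If $G$ has maximum degree $\Delta$ and density at most $d$, for an integer $1\le d\le\Delta$, then $\chi_s(G)\le\Delta+\lceil C\,d\log^5(2\Delta/d)\rceil$. In particular, the conjectured bound $\chi_s(G)\le2\Delta$ holds whenever $d/\Delta$ is below a positive absolute constant.
\end{corollary}

\section{Conclusions}

For tiered valuations and an unrestricted number of items, we have placed the number of agents that guarantees EF1, on all graphs of maximum degree $\Delta$ and density at most $d$, between $\Delta+d/2$ and $\Delta+O(d\log^5(2\Delta/d))$. Thus it is the density of the conflict graph that governs how many agents are needed beyond $\Delta$, up to a polylogarithmic factor.

The first open question is whether $\Delta+O(d)$ agents always suffice and, for forests, whether $\Delta+1$ agents do. A deterministic algorithm with moderate constants would also be of interest. Finally, our approach relies on the common tiers, and we do not know whether $(1+o(1))\Delta$ agents suffice on sparse graphs for general additive valuations.

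\appendix
\section{Proofs Omitted from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
Every agent holds exactly one item from each of $M_1,\dots,M_{k-1}$, and at most one from $M_k$. Consider agents $i$ and $i'$ with $A_{i'}\ne\emptyset$, and remove from $A_{i'}$ its item of $M_1$. For each $j<k$, agent $i$ values her item of $M_j$ at least as much as the item of $A_{i'}$ in $M_{j+1}$, if there is one. Adding these inequalities proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orient}]
Form a bipartite graph with the edges of $G$ on one side and $d$ copies of every item on the other. Join each edge to all copies of its two ends. A set of edges whose ends form the set $S$ has at most $d|S|$ members and exactly $d|S|$ neighbors. By Hall's theorem \cite{Hall}, some matching covers all edges of $G$, and it can be found in polynomial time. Orient each edge away from the item to whose copy it is matched.
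\end{proof}

\end{document}
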